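\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tqed}{\hfill$\Box$}

\title{A Kiefer-Wolfowitz type of result for repeated concave majorants,
with an application to monotone estimation at rate $n^{3/8}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Kiefer-Wolfowitz theorem, little is lost when the empirical distribution function
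$F_n$ of a sample from a decreasing density $f$ is replaced by its least concave majorant.
We ask what happens if this replacement is made after every new observation, so that the
data are never stored. We prove that the resulting estimator $\check F_n$ just fails to be
equivalent to $F_n$: on the interior of the support, $\sqrt n(\check F_n-F_n)$ converges
almost surely to $2\gamma f/\sqrt{|f'|}$, with a universal constant $\gamma$.
For the density the effect is the opposite. The slope of $\check F_n$ converges at rate
$n^{3/8}$, which is faster than the rate $n^{1/3}$ of the Grenander estimator, and it is
asymptotically normal, although its definition involves no smoothing and no tuning parameter.
We also show that its smoothed version remains equivalent to the ordinary kernel estimator.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Grenander~\cite{grenander} showed that a decreasing density $f$ is estimated by maximum
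likelihood through the slope $\widehat f_n$ of the least concave majorant $\widehat F_n$ of
the empirical distribution function~$F_n$. At points where $f'<0$, this estimator converges
at rate $n^{1/3}$ to a non-normal limit (Prakasa Rao~\cite{rao}).
Kiefer and Wolfowitz~\cite{kw} found that $\widehat F_n$ is much closer to $F_n$ than either
of them is to the true distribution function. Durot and Lopuha\"a~\cite{dl} obtained the bound
\begin{equation}
\label{eq:KW}
\sup_x|\widehat F_n(x)-F_n(x)|=O_p\big((n^{-1}\log n)^{2/3}\big)
\end{equation}
in a general setting, together with moment bounds and local versions, and deduced that
$F_n$ may be replaced by $\widehat F_n$ in a kernel estimator. Limit distributions for
$\widehat F_n-F_n$ are given by Durot and Tocquet~\cite{dt} and by Lopuha\"a and
Musta~\cite{lm}, and unbounded supports are treated by Fang~\cite{fang}.

All these results concern a single replacement of $F_n$ by its majorant. They suggest that
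one could keep the majorant and throw the data away. When a further observation arrives,
one would add it to the stored function and take the majorant again. Every such step makes
a small error, all errors have the same sign, and each of them changes the input of the
later steps. Does the Kiefer-Wolfowitz theorem survive this repetition, and what becomes
of the Grenander estimator?

We answer both questions. The accumulated error is of exact order $n^{-1/2}$, and is
deterministic in first order. Thus the equivalence with $F_n$ is lost, but
$\sqrt n$-consistency is retained. More surprisingly, discarding the data improves the
density estimator. The repeated majorants act on the noise like a heat equation, and
produce by themselves a bandwidth of order $n^{-1/4}$. As a result, the slope converges at
rate $n^{3/8}$ to a normal limit.

We are not aware of earlier work on this recursion. The closest statistical result seems to
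be that of Banerjee, Durot and Sen~\cite{bds}, who average isotonic regression estimators
over disjoint subsamples. With a Lipschitz derivative and a suitable number of subsamples,
they obtain a normal limit at any rate $n^{a}$ with $1/3<a<7/19$ for the regression function,
and at rate $n^{3/8}$ for its inverse. Kernel smoothing of an isotonic estimator gives the
rate $n^{2/5}$, see Mammen~\cite{mammen} and~\cite{dl}. Both methods require a tuning
parameter. Other sequential estimators of a monotone density are studied by Dixit and
Martin~\cite{dm} and by Hore, Wang and Ramdas~\cite{hwr}.

The proofs borrow several ideas. The description of a concave majorant by optimal stopping
is classical~\cite{dy}. The reduction of an iterated convex hull operation to a problem on
a parabola, combined with martingale concentration, is in the spirit of the work of Calder
and Smart~\cite{cs} on convex hull peeling. Deriving Gaussian fluctuations from a random
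walk that represents the sensitivity to the noise follows the approach of Naddaf and
Spencer~\cite{ns} to gradient fields, and transferring regularity from large to small
scales is a familiar device in homogenization~\cite{al}.

Section~\ref{sec:main} introduces the estimator and contains the comparison with $F_n$.
Density estimation is the subject of Section~\ref{sec:density}. All proofs are collected in
Section~\ref{sec:proofs}.

\section{A Kiefer-Wolfowitz type of result for repeated majorants}
\label{sec:main}

\subsection{The setting}
Let $X_1,X_2,\ldots$ be independent with density $f$ and distribution function $F$ on
$[0,1]$, and let $F_n$ be the empirical distribution function of the first $n$ of them.
Our only assumption is the following.
\begin{enumerate}
\item[(A1)] The density $f$ has a Lipschitz derivative on $[0,1]$, with $\inf f>0$ and $\sup f'<0$.
\end{enumerate}
Write $\CM$ for the least concave majorant on $[0,1]$. Put $\check F_0=0$ and
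\begin{equation}
\label{eq:def}
\check F_n=\CM\left(\frac{n-1}{n}\,\check F_{n-1}+\frac1n\,\ind_{[X_n,1]}\right),
\qquad n\geq1.
\end{equation}
Without the operator $\CM$, this is the recursion satisfied by $F_n$. The function
$\check F_n$ is a concave distribution function with $\check F_n\geq\widehat F_n\geq F_n$.
Throughout, $\cK$ denotes an arbitrary compact subinterval of $(0,1)$.

\subsection{Main results}
The limits involve one constant, which is defined by running the same recursion on a
parabola. For $T,\rho>0$, take a Poisson process with intensity one on
$(0,T]\times(-\rho,\rho)$. Start with $H(y)=-y^2/2$. For each point $(u,z)$, in order of
increasing $u$, replace $H$ by the least concave majorant on $[-\rho,\rho]$ of
$y\mapsto H(y)+\ind\{y\geq z\}-\ind\{0\geq z\}$. Let $m(T,\rho)$ be the expectation of the
final value of $H(0)$, and let $m(T)=m(T,T)$.

\begin{lemma}
\label{lem:gamma}
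The limit $\gamma=\lim_{T\to\infty}m(T)/T$ exists, and $0<\gamma<\infty$.
\end{lemma}

\begin{theorem}
\label{th:KW}
Assume {\rm(A1)} and let $\ell(x)=2\gamma f(x)/\sqrt{|f'(x)|}$. With probability one,
\[
\sup_{x\in\cK}\left|\sqrt n\big(\check F_n(x)-F_n(x)\big)-\ell(x)\right|\to0,
\]
and $\sup_{x\in[0,1]}|\check F_n(x)-F_n(x)|=O(n^{-1/2+\delta})$ for every $\delta>0$.
\end{theorem}

In particular, for $x\in(0,1)$, $\sqrt n(\check F_n(x)-F(x))$ is asymptotically normal with
the usual variance $F(x)(1-F(x))$, but with mean $\ell(x)>0$. The convergence cannot be
uniform on $[0,1]$, because $\check F_n=F_n$ at both endpoints.

\section{Estimating a smooth monotone density}
\label{sec:density}

\subsection{The slope of the repeated majorant}
Let $\check f_n$ be the left-hand slope of $\check F_n$. Like the Grenander estimator, it is
a non-increasing step function that integrates to one. Its limit behavior is quite different.

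\begin{theorem}
\label{th:CLT}
Assume {\rm(A1)}. For every $x\in(0,1)$,
\[
n^{3/8}\big(\check f_n(x)-f(x)\big)\stackrel{d}{\to}N\big(0,\sigma^2(x)\big),
\qquad
\sigma^2(x)=\frac38\sqrt{\frac{\pi f(x)}{2\gamma}}\;|f'(x)|^{3/4}.
\]
The convergence holds jointly at finitely many distinct points, with independent limits.
\end{theorem}

The improvement also holds for the supremum distance, which for $\widehat f_n$ is of exact
order $(n^{-1}\log n)^{1/3}$, see~\cite{dkl}.

\begin{theorem}
\label{th:unif}
Assume {\rm(A1)}. With probability one,
$\sup_{x\in\cK}|\check f_n(x)-f(x)|=O\big(n^{-3/8}\sqrt{\log n}\big)$.
\end{theorem}

\subsection{Kernel smoothing}
Let $K$ be a continuously differentiable probability density on $\R$ that vanishes outside
$[-1,1]$. Let $f_{n,h}(x)=h^{-1}\int K((x-y)/h)\md F_n(y)$, and define $\check f_{n,h}$ in the
same way from $\check F_n$. The argument in~\cite[Section~4]{dl} bounds the difference
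between two such estimators by $h^{-1}$ times a supremum distance. Here this gives
$h^{-1}n^{-1/2}$, which exceeds the standard deviation $(nh)^{-1/2}$ of $f_{n,h}$.
Nevertheless the equivalence persists, since the main part of $\check F_n-F_n$ is smooth.

\begin{corollary}
\label{cor:smooth}
Assume {\rm(A1)} and let $h=h_n\to0$. With probability one, for every $\delta>0$,
\[
\sup_{x\in\cK}|\check f_{n,h}(x)-f_{n,h}(x)|
=O\big(n^{-1/2+\delta}+h^{-1}n^{-5/8+\delta}\big).
\]
This is $o((nh)^{-1/2})$ if $n^{-1/4+\eps}\leq h\leq n^{-\eps}$ for some $\eps>0$, in
particular for $h\asymp n^{-1/5}$.
\end{corollary}

\subsection{Discussion}
The following heuristic explains the exponents. Where $G=n\check F_n$ has curvature $-a$,
a new observation is pooled over an interval of length about $a^{-1/2}$. This suggests the
equation
\[
\partial_nG=F+\gamma f\,|G''|^{-1/2}+\text{noise}.
\]
Inserting $G''\approx nf'$ gives Theorem~\ref{th:KW}. Linearizing gives a heat equation with
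diffusivity of order $n^{-3/2}$. It runs for a time of order $n$, so it smooths over distance
$n^{-1/4}$, and a kernel estimator with that bandwidth has variance of order $n^{-3/4}$.

The rate $n^{3/8}$ is below the rate $n^{2/5}$ that a well chosen bandwidth attains
under~(A1). We have not determined the value of $\gamma$. Nor do our results describe
$\check f_n$ at the boundary or at points where $f'$ vanishes.

\section{Proofs}
\label{sec:proofs}
We first represent $\check F_n$ by an optimal stopping problem
(Section~\ref{sub:rep}). We then study this problem on a parabola
(Section~\ref{sub:parabola}), and use the outcome to show that the optimal stopping times
are nearly deterministic (Section~\ref{sub:KW}). This identifies the influence of a single
observation as a Gaussian kernel (Section~\ref{sub:density}).

The letters $c,C$ denote positive constants, whose values may change, that depend only on $f$,
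$\cK$ and fixed exponents. An event holds \emph{with overwhelming probability} (w.o.p.) if its
probability is $1-O(n^{-D})$ for every $D$. We write $Y_n\prec y_n$ if, for every $\delta>0$,
$|Y_n|\leq n^\delta y_n$ w.o.p. Such statements are uniform in the parameters involved, so
they hold simultaneously for polynomially many values of these. All $o(\cdot)$ terms are
bounded by deterministic sequences. Since $\cK$ is arbitrary, we freely apply earlier
results on a slightly larger interval.

\subsection{Representation by optimal stopping}
\label{sub:rep}
Let $H$ be continuous and concave on $[0,1]$, let $z\in(0,1)$ and $\theta\in(0,1]$, and put
$H^+=\CM(H+\theta\ind_{[z,1]})$. Drawing the tangent from $(z,H(z)+\theta)$ to the graph of $H$
on $[0,z]$, we find $z'\in[0,z)$ such that $H^+=H$ on $[0,z']$, $H^+$ is affine on $[z',z]$,
and $H^+=H+\theta$ on $[z,1]$. We call $(z',z)$ the \emph{pooling interval}. Note that $H^+-H$
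is non-decreasing. Hence both $n(\check F_n-F_n)$ and $n\check f_n$ are non-decreasing in $n$.

Let $U_1<U_2<\cdots$ be the arrival times of a rate one Poisson process $(N_t)$, independent
of the data. Then $N=\sum_i\delta_{(U_i,X_i)}$ is a Poisson process with intensity
$\mu(\mathrm{d}u,\mathrm{d}y)=f(y)\md u\md y$. Put $\widetilde N=N-\mu$ and
$W_J(x)=\widetilde N(J\times[0,x])$, and define
\[
G_t=N_t\check F_{N_t},\qquad
\Gamma_t=N_t(\check F_{N_t}-F_{N_t}),\qquad
M_t=G_t-tF=W_{(0,t]}+\Gamma_t.
\]
Let $g_t$ be the left-hand slope of $G_t$, and let $n_\pm=n\pm\lceil n^{3/5}\rceil$.
By the monotonicity just noted, w.o.p.
\begin{equation}
\label{eq:depois}
\Gamma_{n_-}\leq n(\check F_n-F_n)\leq\Gamma_{n_+},
\qquad
g_{n_-}\leq n\check f_n\leq g_{n_+}.
\end{equation}
The recursion can also be run on a \emph{perturbed configuration} $N+\theta\delta_{(u,y)}$,
where $\theta\in[0,1]$ and $u$ is neither an integer nor an arrival time. This increases every
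$G_t(x)$ by an amount in $[0,1]$. For a functional $Z$ of $N$, we write
$D_{u,y}Z=Z(N+\delta_{(u,y)})-Z(N)$.

Let $B$ be a Brownian motion on a separate space, started at $x$ under $\bP_x$, and let $\zeta$
be its exit time from $(0,1)$. The expectation $\bE_x$ is over $B$ only. A \emph{strategy} on an
interval $J=(s,t]$ is a family $\tau=(\tau_u)_{u\in J}$ of stopping times $\tau_u\leq\zeta$ that
is non-increasing in $u$, and constant on each cell of a finite partition of $J$ into intervals.
Let $\tau_*$ be its largest member, and put
\[
v(\tau)=\bE_x\tau_*=\bE_x(B(\tau_*)-x)^2,
\qquad
w_\tau(u,y)=\bP_x(B(\tau_u)\geq y)-\ind\{x\geq y\}.
\]
By Chebyshev's inequality,
\begin{equation}
\label{eq:w}
|w_\tau(u,y)|\leq1\wedge\frac{\bE_x\tau_u}{(y-x)^2}.
\end{equation}
For a stopping time $\varrho\leq\zeta$, let
$q(\varrho)=F(x)-\bE_xF(B(\varrho))=\frac12\bE_x\int_0^\varrho|f'(B(r))|\md r$.
With integrals over $J\times[0,1]$, define
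\[
R_J(\tau)=\int w_\tau\md\widetilde N,
\qquad
Q_J(\tau)=-\int w_\tau\md\mu=\int_Jq(\tau_u)\md u.
\]
Finally, go through the points of $N$ with times in $[u,t]$, from the latest to the earliest,
and for each of them let $B$ run until it is outside the pooling interval of that point.
Call the total time $\tau_{u,t}$.

\begin{lemma}
\label{lem:rep}
For integers $0\leq s<t$ and $J=(s,t]$, we have $\Gamma_t(x)-\Gamma_s(x)=\max_\tau\cG(\tau)$, where
\[
\cG(\tau)=\bE_xG_s(B(\tau_*))-G_s(x)+R_J(\tau)-Q_J(\tau).
\]
The maximum is attained by $u\mapsto\tau_{u,t}$. The same holds for perturbed configurations.
Moreover, if $\tau^\theta_{u,n}$ refers to $N+\theta\delta_{(u,y)}$, then
\begin{equation}
\label{eq:DG}
D_{u,y}G_n(x)=\int_0^1\bP_x\big(B(\tau^\theta_{u,n})\geq y\big)\md\theta.
\end{equation}
\end{lemma}

\paragraph{Proof.}
As $H^+$ is concave, optional sampling gives
$H^+(x)\geq\bE_x(H+\theta\ind_{[z,1]})(B(\varrho))$ for all $\varrho\leq\zeta$, and equality holds for
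the exit time from the pooling interval. By the strong Markov property, induction on the
number of points, and concavity of $G_s$,
\[
G_t(x)=\max_\tau\Big\{\bE_xG_s(B(\tau_*))
+\int_{J\times[0,1]}\bP_x(B(\tau_u)\geq y)\,N(\mathrm{d}u,\mathrm{d}y)\Big\},
\]
with the stated maximizer. Subtracting $G_s(x)+N(J\times[0,x])$ gives the first assertion.
With $s=0$, the display shows that the perturbed value of $G_n(x)$ is a maximum of affine
functions of $\theta$, and that the integrand in~\eqref{eq:DG} is a subgradient at $\theta$.
\tqed

\begin{lemma}
\label{lem:conc}
Let $Z$ be a functional of $N$ on $(0,n]\times[0,1]$ with $|DZ|\leq1$. Suppose that on an event
$\Omega$ we have $|DZ|\leq b$, $\mu$-a.e., with $b$ deterministic. Let $S=1+2\int b^2\md\mu$.
Then for $z>0$ and deterministic $\psi\in L^2(\mu)$,
\begin{align}
\prob(|Z-\E Z|\geq z)&\leq2\exp\Big(-\frac{z^2}{2(S+z)}\Big)+2n\prob(\Omega^c),
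\label{eq:conc}\\
\E\Big(Z-\E Z-\int\psi\md\widetilde N\Big)^2&\leq\E\int(DZ-\psi)^2\md\mu.
\label{eq:poincare}
\end{align}
In particular, $Z-\E Z\prec\sqrt S$ if $\Omega$ holds w.o.p.
\end{lemma}

\paragraph{Proof.}
The Clark-Ocone formula for Poisson processes~\cite{lp} states that a square integrable $Z$
satisfies $Z-\E Z=\int\xi\md\widetilde N$, where $\xi(u,y)$ is a predictable version of
$\E[D_{u,y}Z\mid\mathcal F_{u-}]$ and $\mathcal F_{u-}$ is generated by the points before time $u$.
The isometry and Jensen's inequality give~\eqref{eq:poincare}. Furthermore,
$\xi^2\leq2b^2+2\prob(\Omega^c\mid\mathcal F_{u-})$, so that
$\prob(\int\xi^2\md\mu>S)\leq2n\prob(\Omega^c)$. For a martingale starting at zero with jumps
bounded by one, the probability that it reaches $z$ while its predictable variation is at most $S$
is bounded by $\exp(-z^2/(2(S+z)))$, see~\cite[Lemma~2.1]{vdg}. This proves~\eqref{eq:conc}.
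\tqed

\subsection{The problem on a parabola and the proof of Lemma~\ref{lem:gamma}}
\label{sub:parabola}
In this subsection we also allow $f\equiv1$. For $J\subset(0,n]$ and $a>0$, let
\[
V_J(x,a)=\sup_\tau\Big\{R_J(\tau)-\frac a2v(\tau)\Big\},
\qquad
\overline V_J(a)=\sup_{x\in[0,1]}V_J(x,a).
\]
When $[x-\rho,x+\rho]\subset[0,1]$, let $\zeta_\rho$ be the first time that $|B-B(0)|=\rho$, and let
$V^\rho_J(x,a)$ be the same supremum over strategies with $\tau_*\leq\zeta_\rho$.
Since the arrival times are distinct, such suprema are unchanged if only dyadic partitions of $J$
are allowed. For a fixed partition, the supremum plus $W_J(x)-ax^2/2$ is an iterated least
concave majorant, by the argument of Lemma~\ref{lem:rep}. Hence our suprema are measurable, and
\begin{equation}
\label{eq:concave}
x\mapsto V_J(x,a)+W_J(x)-ax^2/2\quad\text{is concave.}
\end{equation}
The zero strategy has value zero, so only strategies with non-negative value matter. For these,
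\begin{equation}
\label{eq:vbound}
v(\tau)\leq4\overline V_J(a/2)/a.
\end{equation}

Let $\Lambda\geq1$ be the smallest number such that
$|\widetilde N(J\times I)|\leq\Lambda(1+\sqrt{|J||I|})$ for all rectangles
$J\times I\subset(0,n]\times[0,1]$. Bernstein's inequality on a grid of mesh $1\times n^{-1}$
shows that $\Lambda\prec1$, and that each moment of $\Lambda$ is $O(n^\delta)$ for all $\delta>0$.
Adding a point changes $\Lambda$ by at most one.

We use two ways of cutting a strategy. First, divide $J$ into an earlier part $J_1$ and a
later part $J_2$, and let $\varrho$ be the largest stopping time used on $J_2$. Given the path
up to $\varrho$, the times $\tau_u-\varrho$, $u\in J_1$, form a strategy $\tau'$ started at
$B(\varrho)$, and
\[
R_J(\tau)=R_{J_2}(\tau)+\bE_xR_{J_1}(\tau')+\bE_x[W_{J_1}(B(\varrho))-W_{J_1}(x)].
\]
The last term is at most $\Lambda(1+|J|^{1/2}v(\tau)^{1/4})$. By Young's inequality, for any $e>0$,
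\begin{equation}
\label{eq:split}
R_J(\tau)-\frac{a+e}2v(\tau)
\leq V_{J_2}(x,a)+\bE_xV_{J_1}(B(\varrho),a)+C\Lambda^2\big(1+|J|^{2/3}e^{-1/3}\big).
\end{equation}
Second, cut at $\zeta_\rho$. The times $(\tau_u-\zeta_\rho)_+$ form a strategy started at
$B(\zeta_\rho)$, which is trivial unless $\tau_*>\zeta_\rho$. By Doob's inequality this has
probability at most $v(\tau)/\rho^2$. Therefore, for any $a>0$,
\begin{equation}
\label{eq:trunc}
R_J(\tau)\leq R_J(\tau\wedge\zeta_\rho)+\frac a2\bE_x(\tau_*-\zeta_\rho)_+
+\frac{v(\tau)}{\rho^2}\overline V_J(a).
\end{equation}
Together with~\eqref{eq:vbound}, this yields
\begin{equation}
\label{eq:local}
0\leq V_J(x,a)-V_J^\rho(x,a)\leq4\overline V_J(a/2)^2/(a\rho^2).
\end{equation}

\begin{lemma}
\label{lem:apriori}
For every configuration, all $J\subset(0,n]$ and $a>0$, with $T=1\vee(|J|/\sqrt a)$, we have
$\overline V_J(a)\leq C\Lambda^2T\log(2T)$.
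\end{lemma}

\paragraph{Proof.}
With $Y=\sup_{r\leq\tau_*}|B(r)-x|$ we have $|w_\tau(u,y)|\leq\bP_x(Y\geq|y-x|)$. Hence, by Doob's
inequality,
\[
R_J(\tau)\leq\bE_x(N+\mu)(J\times[x-Y,x+Y])\leq C\Lambda\big(1+|J|\sqrt{v(\tau)}\big),
\]
and $\overline V_J(a)\leq C\Lambda^2(1+|J|^2/a)$. This settles the case $T=1$. Otherwise, bisect $J$
repeatedly, $p=\lceil\log_2T\rceil$ times. Apply~\eqref{eq:split} with $e=a/(2p)$ at each level,
and the previous bound with $a/2$ to the $2^p$ smallest intervals. We obtain
\[
\overline V_J(a)\leq C\Lambda^2\Big(2^p+\sum_{j<p}2^j\big(1+2^{-2j/3}T^{2/3}p^{1/3}\big)\Big)
\leq C\Lambda^2Tp^{1/3}.
\]
\tqed

\begin{lemma}
\label{lem:V}
Let $J\subset(0,n]$, $a\leq Cn$ and $T=|J|/\sqrt a\geq1$. Then
$\sup_{x\in\cK}|V_J(x,a)-\E V_J(x,a)|\prec T^{3/4}$.
Let $\rho=f(x)|J|/a$, suppose that $[x-\rho,x+\rho]\subset[0,1]$, and let $f_-,f_+$ be the minimum
and maximum of $f$ on this interval. Then, for every $\delta>0$,
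\[
m(f_-T)\leq\E V_J(x,a)\leq m(f_+T)+O(n^\delta).
\]
\end{lemma}

\paragraph{Proof.}
By~\eqref{eq:vbound} and Lemma~\ref{lem:apriori}, w.o.p.\ only strategies with
$v(\tau)\leq v_0=n^\delta T/a$ matter, both for $N$ and for all $N+\delta_{(u,y)}$. By~\eqref{eq:w},
Lemma~\ref{lem:conc} applies with $b=1\wedge v_0(y-x)^{-2}$, and
$\int b^2\md\mu\leq C|J|\sqrt{v_0}\leq Cn^\delta T^{3/2}$. This proves the first claim on a grid of
mesh $1/n$. The function in~\eqref{eq:concave} is bounded by $C\Lambda n$, so it is
$C\Lambda n$-Lipschitz on $\cK$. Hence $V_J(\cdot,a)$ oscillates by at most $C\Lambda$ between grid
points, and the first claim follows.

Suppose that $f$ is replaced by a constant $\lambda$ on $[x-\rho,x+\rho]$. As $\int w_\tau(u,y)\md y=0$,
the compensator then drops out of $V_J^\rho$. The argument of Lemma~\ref{lem:rep} and the scaling
$y\mapsto\sqrt a(y-x)$ show that $V_J^\rho(x,a)$ has mean $m(\lambda T,f(x)T)$. Raising the intensity
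adds an independent centered term to each $R_J(\tau)$, and by Jensen's inequality this increases
the expected supremum. Since $m(\cdot,\cdot)$ is non-decreasing in its second argument, we get
$m(f_-T)\leq\E V^\rho_J(x,a)\leq m(f_+T)$. Finally $a\rho^2=f(x)^2T^2$, so that~\eqref{eq:local} and
Lemma~\ref{lem:apriori} complete the proof.
\tqed

\paragraph{Proof of Lemma~\ref{lem:gamma}.}
The final value of $H(0)$ lies between zero and the number of points, so $0\leq m(T)<\infty$.
If $T=\rho=1$ and there is a single point, at $z\in(0,1)$, the value is at least $(1-z^2)/2$.
Hence $m(1)>0$.

Run the recursion on $[-S-T,S+T]$. At time $S$, its value at a point $z\in[-T,T]$ is at least the
value obtained from majorants on $[z-S,z+S]$. As majorants commute with the addition of affine
functions, the latter has mean $-z^2/2+Sz+m(S)$. The final value at zero is at least the one
obtained from majorants on $[-T,T]$ during $(S,S+T]$. This is a monotone convex functional of the
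state at time $S$, and the later points are independent of that state. By Jensen's inequality,
$m(S+T)\geq m(S)+m(T)$. Thus $m(T)/T\to\gamma=\sup_Tm(T)/T\in(0,\infty]$.

To see that $\gamma<\infty$, take $f\equiv1$, $\cK=[1/4,3/4]$, $x=1/2$, $n=a=100T^2$, and
$J=(0,20T^2]$ with halves $J_1,J_2$. Apply~\eqref{eq:split} with $e=aT^{-1/4}$ to a strategy for
which the left hand side is non-negative. The last term in~\eqref{eq:split} is $\prec T^{3/4}$.
By Lemma~\ref{lem:V}, $V_{J_1}$ and $V_{J_2}$ differ from $m(T)$ on $\cK$ by $\prec T^{3/4}$.
The event $B(\varrho)\notin\cK$ contributes at most $16v(\tau)\overline V_{J_1}(a)\prec T^2/a\leq1$.
Taking the supremum over $\tau$ and applying Lemma~\ref{lem:V} to $V_J(x,a+e)$, we find for large $T$
\[
m\big(2T(1+T^{-1/4})^{-1/2}\big)\leq2m(T)+T^{4/5}.
\]
For large $T_0$, the sequence $T_{j+1}=2T_j(1+T_j^{-1/4})^{-1/2}$ grows geometrically, and
\[
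\frac{m(T_{j+1})}{T_{j+1}}\leq(1+T_j^{-1/4})^{1/2}\Big(\frac{m(T_j)}{T_j}+T_j^{-1/5}\Big).
\]
Therefore $m(T_j)/T_j$ is bounded.
\tqed

\medskip
Lemmas~\ref{lem:gamma} and~\ref{lem:V} imply that for fixed $\eps>0$, w.o.p.
\begin{equation}
\label{eq:LLN}
V_J(x,a)=(\gamma+o(1))f(x)|J|/\sqrt a,
\end{equation}
simultaneously for $x\in\cK$, $a\in[\eps n,n/\eps]$, and all $J\subset(0,n]$ with integer endpoints
and $n^{1/2+\eps}\leq|J|\leq n^{1-\eps}$. Indeed, by monotonicity it suffices to consider integers $a$.

\subsection{Proof of Theorem~\ref{th:KW}}
\label{sub:KW}
To apply~\eqref{eq:LLN}, we must know that $G_n$ is locally close to a parabola.

\begin{lemma}
\label{lem:Gamma}
We have $\sup_{[0,1]}\Gamma_n\prec n^{1/2}$ and $\sup_{\cK}|\Gamma_n-\E\Gamma_n|\prec n^{3/8}$.
For every $\delta>0$, the function $\E\Gamma_n$ is Lipschitz on $\cK$ with constant
$O(n^{1/2+\delta})$.
\end{lemma}

\paragraph{Proof.}
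Write $R,Q$ for $R_{(0,n]},Q_{(0,n]}$, and let $\Gamma_n^{\lambda}(x)=\sup_\tau\{R(\tau)-\lambda Q(\tau)\}$.
Then $\Gamma_n=\Gamma_n^1$ by Lemma~\ref{lem:rep}. Let $J_j=(2^{-j-1}n,2^{-j}n]$ for
$0\leq j<\log_2n$, and let $v_j$ be the value of $v$ for the restriction of $\tau$ to $J_j$.
Since $q(\varrho)\geq c\bE_x\varrho$ and $\tau_u$ is non-increasing, $Q(\tau)\geq c\sum_j|J_j|v_j$.
The times $u\leq1$ not covered by the $J_j$ contribute at most $C\Lambda$ to $R$. By
Lemma~\ref{lem:apriori},
\begin{equation}
\label{eq:half}
\Gamma_n\leq\Gamma_n^{1/2}\leq C\Lambda+\sum_j\overline V_{J_j}(c|J_j|)\leq C\Lambda^2\sqrt n\log n.
\end{equation}
A strategy with $R\geq Q$ satisfies $cu\,\bE_x\tau_u\leq Q\leq2\Gamma_n^{1/2}(x)$. So Lemma~\ref{lem:conc}
applies to $\Gamma_n(x)$ with $b=1\wedge n^{1/2+\delta}u^{-1}(y-x)^{-2}$, for which
$\int b^2\md\mu\leq Cn^{3/4+\delta}$. This gives the second bound on a grid of mesh $1/n$.
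Between grid points $\Gamma_n$ oscillates by at most $C\Lambda$, because $G_n$ is $CN_n$-Lipschitz on $\cK$.

For the last assertion, let $x,x'\in\cK$ be close. There is a contraction $\phi$ of $[0,1]$ towards
one of its endpoints, affine with slope $1-e$, such that $\phi(x)=x'$ and $e\leq C|x-x'|$.
Let $N^\phi$ be the image under $(u,y)\mapsto(u,\phi^{-1}(y))$ of the points with $y\in\phi([0,1])$.
Restricting to strategies that stay in $\phi([0,1])$, and using Brownian scaling, we get
$\Gamma_n(x')\geq\sup_\tau\int w_\tau\md N^\phi$, with $\tau$ started at $x$.
The intensity $f^\phi=(1-e)f\circ\phi$ of $N^\phi$ satisfies $f^\phi\geq pf$ and
$|(f^\phi)'|\leq|f'|/p$ with $p=1-Ce$, by~(A1). Let $\widetilde N^\phi$ be the compensated version of
$N^\phi$, and $\widetilde N^p$ that of an independent $p$-thinning of $N$. Then
\[
\E\Gamma_n(x')
\geq\E\sup_\tau\Big\{\int w_\tau\md\widetilde N^\phi-\frac Qp\Big\}
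\geq\E\sup_\tau\Big\{\int w_\tau\md\widetilde N^p-\frac Qp\Big\}
\geq\E\sup_\tau\Big\{pR-\frac Qp\Big\}=p\,\E\Gamma_n^{1/p^2}(x).
\]
The second step lowers the intensity, as in the proof of Lemma~\ref{lem:V}. The third is Jensen's
inequality conditionally on $N$. As $\Gamma_n^\lambda$ is convex in $\lambda$ and non-negative,
$\Gamma_n^\lambda\geq\Gamma_n-2(\lambda-1)\Gamma_n^{1/2}$ for $\lambda\geq1$. Thus
$\E\Gamma_n(x')\geq\E\Gamma_n(x)-Ce\,\E\Gamma_n^{1/2}(x)$. Now use~\eqref{eq:half} and interchange $x$ and $x'$.
\tqed

\medskip
Consider the following regularity statement.
\begin{enumerate}
\item[(R$_\alpha$)] For every $\cK$,
$\displaystyle\sup_{x\in\cK,\,y\in[0,1]}\frac{|M_n(y)-M_n(x)|}{n^\alpha+n^{5/8}|y-x|}\prec1$.
\end{enumerate}
Since $\sup|M_n|\prec n^{1/2}$, it suffices to check this for $y$ in a neighborhood of $\cK$.
Lemma~\ref{lem:Gamma} and the inequality $\sqrt{n|y-x|}\leq n^{3/8}+n^{5/8}|y-x|$ show that
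\emph{{\rm(R$_{3/8}$)} holds}. The exponent will be improved later, so the next three lemmas are
proved under the following hypothesis, which also fixes notation:
\begin{equation}
\label{eq:hyp}
\text{(R$_\alpha$) holds},\quad
\tfrac14\leq\alpha\leq\tfrac38,\quad 0<\eta<\tfrac1{20},\quad
\beta=\tfrac12+\alpha+\eta,\quad L=\lceil n^{\beta+\eta}\rceil.
\end{equation}
Note that $\beta+\eta<1$. Put $\kappa(x)=2\gamma f(x)|f'(x)|^{-3/2}$ and $\Delta_{s,t}=s^{-1/2}-t^{-1/2}$.

\begin{lemma}
\label{lem:block}
Assume~\eqref{eq:hyp}, and let $\rho=\rho_s$ be given by $\rho_s^2=s^{\beta-3/2+\eta/2}$. The following
holds w.o.p.\ as the integer $s$ tends to infinity, simultaneously for $x\in\cK$, integers $t$ with
$s^\beta\leq t-s\leq3s^\beta$, and all perturbed configurations. We have
\[
\Gamma_t(x)-\Gamma_s(x)=(1+o(1))\,\ell(x)(\sqrt t-\sqrt s),
\]
and both $\bE_x\tau_{s,t}$ and $\bE_x(\tau_{s,t}\wedge\zeta_\rho)$ are equal to $(1+o(1))\kappa(x)\Delta_{s,t}$.
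\end{lemma}

\paragraph{Proof.}
Let $J=(s,t]$, $T=s^{\alpha+\eta}\asymp|J|/\sqrt s$, $a=s|f'(x)|$, and $V_0=\gamma f(x)|J|/\sqrt a\asymp T$.
Then $V_0\sim\ell(x)(\sqrt t-\sqrt s)$, $V_0/a\sim\kappa(x)\Delta_{s,t}$, and $\rho^2=s^{\eta/2}T/s$.
A perturbation changes each $\cG(\tau)$ by at most one. It therefore suffices to show, for $N$ itself,
that $\max\cG\sim V_0$, and that every strategy with $\cG(\tau)\geq\max\cG-2$ satisfies
\begin{equation}
\label{eq:goal}
v_1:=\bE_x(\tau_*\wedge\zeta_\rho)\sim V_0/a,
\qquad
v_2:=\bE_x(\tau_*-\zeta_\rho)_+=o(T/s).
\end{equation}
Write $v=v(\tau)$. By (R$_\alpha$) with $\delta=\eta/4$, w.o.p.\ and for all strategies,
\[
\bE_x|M_s(B(\tau_*))-M_s(x)|\leq s^\delta(s^\alpha+s^{5/8}\sqrt v)
\leq s^{\alpha+\delta}+s^{1/4+3\delta}+s^{1-\delta}v.
\]
Moreover $0\leq Q_J(\tau)\leq C|J|v$. Since $G_s=sF+M_s$, we conclude that
\begin{equation}
\label{eq:gain}
\cG(\tau)=R_J(\tau)-sq(\tau_*)+o(T+sv).
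\end{equation}
If $\tau_*\leq\zeta_\rho$, then $sq(\tau_*)=(1+o(1))av/2$. Hence $\max\cG\geq V_J^\rho(x,\lambda a)-o(T)$ for
each fixed $\lambda>1$. By~\eqref{eq:local}, $V_J-V_J^\rho\prec Ts^{-\eta/2}$. So~\eqref{eq:LLN}, with
$n=2s$, gives $\max\cG\geq V_0-o(T)$.

Now let $\cG(\tau)\geq\max\cG-2$, and put $c_0=\inf|f'|$. By~\eqref{eq:gain},
$-2\leq\overline V_J(c_0s/2)-c_0sv/4+o(T+sv)$, so that $v\prec T/s$. Then~\eqref{eq:trunc} yields
$R_J(\tau)\leq R_J(\tau\wedge\zeta_\rho)+c_0sv_2/4+o(T)$. Also
$sq(\tau_*)\geq(1-o(1))av_1/2+c_0sv_2/2$. For fixed $\lambda\in[1/2,2]$ we have
$R_J(\tau\wedge\zeta_\rho)\leq V_J(x,\lambda a)+\lambda av_1/2$. Inserting these bounds
in~\eqref{eq:gain} and using~\eqref{eq:LLN}, we get
\[
V_0-o(T)\leq\cG(\tau)\leq\frac{V_0}{\sqrt\lambda}+\frac{\lambda-1}2av_1-\frac{c_0s}4v_2+o(T+sv).
\]
The choice $\lambda=1/2$ shows that $sv=O(T)$. The choice $\lambda=1$ then gives $\cG(\tau)\sim V_0$ and
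$sv_2=o(T)$. Finally, $(\lambda-1)av_1\geq2(1-\lambda^{-1/2})V_0-o(T)$. Letting $\lambda$ approach one
from either side proves~\eqref{eq:goal}.
\tqed

\medskip
Any interval $(u,t]$ with large integer endpoints and $t-u\geq u^\beta$ can be divided into blocks
as in Lemma~\ref{lem:block}: take steps $s\mapsto s+\lceil s^\beta\rceil$ and add the remainder to the
last block.

\paragraph{Proof of Theorem~\ref{th:KW}.}
Apply Lemma~\ref{lem:block} with $\alpha=3/8$ to the blocks of $(\lceil\sqrt n\rceil,n]$, and sum.
As $\Gamma_{\lceil\sqrt n\rceil}\prec n^{1/4}$, we find that w.o.p.\
$\Gamma_n=(1+o(1))\ell\sqrt n$ uniformly on $\cK$. Both assertions now follow from
Lemma~\ref{lem:Gamma}, \eqref{eq:depois} and the Borel-Cantelli lemma.
\tqed

\subsection{Proofs for Section~\ref{sec:density}}
\label{sub:density}
Over many blocks, the optimal stopping time obeys a law of large numbers. Let $\Phi$ be the
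standard normal distribution function.

\begin{lemma}
\label{lem:gauss}
Assume~\eqref{eq:hyp}. W.o.p., simultaneously for $x\in\cK$, integers $t\leq n$, reals
$u\in[\sqrt n,t-L]$, and all perturbed configurations, we have $\bE_x\tau_{u,t}\leq C\Delta_{u,t}$ and
\[
\sup_y\Big|\bP_x(B(\tau_{u,t})\geq y)-\Phi\Big(\frac{x-y}{\sqrt{\kappa(x)\Delta_{u,t}}}\Big)\Big|=o(1).
\]
\end{lemma}

\paragraph{Proof.}
Write $\Delta=\Delta_{u,t}\leq n^{-1/4}$. By Brownian scaling and continuity of paths, the second claim
follows if $\tau_{u,t}/\Delta-\kappa(x)\to0$ in $\bP_x$-probability, uniformly. As $\tau_{u,t}$ is monotone
in $u$, we may assume that $u$ is an integer.

Divide $(u,t]$ into blocks $(s_j,t_j]$, $j=1,\ldots,p$, numbered from right to left. Then
$\tau_{u,t}=\sum_j\xi_j$, where, given the past, $\xi_j$ has the law of $\tau_{s_j,t_j}$ started from the
current position $z_j$. Let $\xi_j'\leq\xi_j$ be the version stopped when $|B-z_j|$ reaches $\rho_{s_j}$.
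Fix $e>0$ smaller than the distance from $\cK$ to $\{0,1\}$. Let $\nu$ be the first $j$ with $|z_j-x|>e$,
and $\nu=p+1$ if there is none. By Lemma~\ref{lem:block}, $\bE_x\sum_{j<\nu}\xi_j\leq C\Delta$. Hence, by
Doob's inequality,
\begin{equation}
\label{eq:doob}
\bP_x\Big(\max_{j\leq\nu\wedge p}|z_j-x|>y\Big)\leq C\Delta/y^2.
\end{equation}
With $y=e$ we get $\bP_x(\nu\leq p)\leq C\Delta$. Since $\bE_z\zeta\leq1/4$ for all $z$, the first claim follows.

With $y=\Delta^{1/4}$, \eqref{eq:doob} and Lemma~\ref{lem:block} show that, with probability tending to one,
$\nu=p+1$ and the conditional means of the $\xi_j'$ add up to $(1+o(1))\kappa(x)\Delta$. Also
$\bE_x\sum_{j<\nu}(\xi_j-\xi_j')=o(\Delta)$. A stopping time $\xi\leq\zeta_\rho$ satisfies
$\bE\xi^2=2\bE\int_0^\xi(\xi-r)\md r\leq2\rho^2\bE\xi$. So the sum over $j<\nu$ of the $\xi_j'$, centered at
their conditional means, has variance at most $C\rho_u^2\Delta$. This is $o(\Delta^2)$, because
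$t-u\geq u^{\beta+\eta}$ implies $\Delta\geq cu^{\beta+\eta-3/2}=cu^{\eta/2}\rho_u^2$.
\tqed

\medskip
The next lemma turns this weak convergence into a local limit theorem. For $s\in(0,1)$, let
$\varphi_x(s,\cdot)$ be the centered normal density with variance $\kappa(x)(s^{-1/2}-1)$. Since
$\int_0^1(s^{-1/2}-1)^{-1/2}\md s=3\pi/4$,
\begin{equation}
\label{eq:sigma}
f(x)\int_0^1\!\!\int_\R\varphi_x(s,z)^2\md z\md s=\frac{3f(x)}8\sqrt{\frac\pi{\kappa(x)}}=\sigma^2(x).
\end{equation}

\begin{lemma}
\label{lem:kernel}
Assume~\eqref{eq:hyp}. Let $x\in\cK$, $0<r\leq d_0:=L^{1/2}n^{-3/4}$, and $Z=G_n(x+r)-G_n(x)$.
There are a function $\chi\in L^2((0,1)\times\R)$, not depending on $n,x,r$, and a deterministic
function $b_0$ with
\[
\int b_0^2\md\mu\leq C\big(n^{3(\alpha+2\eta)/2}+r^2n\big),
\]
such that the following holds on events of overwhelming probability.
\begin{enumerate}
\item[(i)] $0\leq D_{u,y}Z\leq b_0(u,y)+rn^{1/4}\chi\big(u/n,n^{1/4}(y-x)\big)$ for almost all $(u,y)$.
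\item[(ii)] If $x=x_n\to x_0$, then $D_{sn,\,x+n^{-1/4}z}Z/(rn^{1/4})\to\varphi_{x_0}(s,z)$ for almost all $(s,z)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
We work on the event of Lemma~\ref{lem:gauss}. For a perturbed configuration, define
\[
k_u(y)=r^{-1}\big\{\bP_{x+r}(B(\tau_{u,n})\geq y)-\bP_x(B(\tau_{u,n})\geq y)\big\},\qquad y\in(0,1].
\]
By~\eqref{eq:DG}, it suffices to prove (i) and (ii) for $rk_u(y)$ in place of $D_{u,y}Z$, uniformly
over perturbed configurations.

\emph{Step 1: unimodality.}
Letting $B$ leave a pooling interval $(z',z)$ preserves its mean, and replaces its survival function on
$(z',z]$ by a constant. This constant is therefore the average over $(z',z]$. Let $A_{u,t}$ be the
composition of these averaging operators, over the points with times in $[u,t]$, the latest being
applied first. Then
\begin{equation}
\label{eq:A}
\bP_z(B(\tau_{u,t})\geq\cdot)=A_{u,t}\ind_{(0,z]},
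\qquad
k_u=A_{u,n}\big(r^{-1}\ind_{(x,x+r]}\big).
\end{equation}
Averaging over an interval preserves unimodality and does not increase the supremum. So $k_u$ is a
unimodal probability density and a left-continuous step function, and $\|k_u\|_\infty$ is non-decreasing
in~$u$. Next, $\Psi_y(z)=\bE_z(B(\tau_{u,n})-y)_+$ is convex in $z$, since it arises from $(z-y)_+$ by
repeatedly replacing the function by its chord over an interval. We have
\begin{equation}
\label{eq:tail}
\int_y^1k_u=\frac{\Psi_y(x+r)-\Psi_y(x)}r.
\end{equation}

\emph{Step 2: tails.}
Let $\sqrt n\leq u\leq n-L$. Choose $\varsigma=\varsigma_u=C\Delta_{u,n}^{1/2}$ such that $\varsigma\geq d_0$ and
$\bE_z\tau_{u,n}\leq\varsigma^2$ for all $z$ near $\cK$. Take $y=x+2\varsigma$. By convexity, \eqref{eq:tail} is at most
$\Psi_y(x+\varsigma)/\varsigma$. This is at most $1/4$, because $(\xi-\varsigma)_+\leq\xi^2/(4\varsigma)$. The mass to the
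left of $x-2\varsigma$ is bounded in the same way. Hence $k_u(y_0)\geq1/(8\varsigma)$ for some $y_0$ with
$|y_0-x|\leq2\varsigma$. By unimodality, $(k_u(y)\wedge k_u(y_0))|y-y_0|\leq1$. It follows that
\begin{equation}
\label{eq:far}
k_u(y)\leq2/|y-x|\qquad\text{for }|y-x|>10\varsigma_u.
\end{equation}

\emph{Step 3: the supremum.}
Put $t_j=n-4^jL$ and $d_j=2^jd_0$, as long as $t_j\geq n/2$. For a constant $C_1\geq1$, the set
$I_j=\{k_{t_j}>C_1/d_j\}$ is empty or an interval $(z_1,z_2]$ of length at most $d_j/C_1$.
By~\eqref{eq:far}, it lies within $Cd_j=o(1)$ of $x$. Since $\Delta_{t_{j+1},t_j}\geq d_j^2$, \eqref{eq:A} and
Lemma~\ref{lem:gauss} at $z_1$ and $z_2$ give
\[
A_{t_{j+1},t_j}\ind_{I_j}\leq C/C_1+o(1)\leq1/4,
\]
if $C_1$ is large. From $k_{t_j}\leq C_1/d_j+\|k_{t_j}\|_\infty\ind_{I_j}$ we conclude that
$\|k_{t_{j+1}}\|_\infty\leq C_1/d_j+\|k_{t_j}\|_\infty/4$. By induction,
$\|k_{t_j}\|_\infty\leq4^{-j}/r+4C_1/d_j$. By monotonicity in $u$,
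\begin{equation}
\label{eq:sup}
r\|k_u\|_\infty\leq\frac{CL}{n-u}+\frac{Crn^{1/4}}{\sqrt{1-u/n}},\qquad0<u\leq n-L.
\end{equation}

\emph{Step 4: proof of} (i).
The number $10n^{1/4}\varsigma_{sn}$ is a constant multiple of $(s^{-1/2}-1)^{1/2}$. Let $\chi(s,z)=C(1-s)^{-1/2}$
if $|z|$ is at most this number, and $\chi(s,z)=2/|z|$ otherwise. Then
$\int\chi^2\md z\leq Cs^{-1/4}(1-s)^{-1/2}$, so $\chi\in L^2$. Define
\[
b_0(u,y)=
\begin{cases}
1\wedge Cd_0^2(y-x)^{-2},&n-L<u\leq n,\\
CL(n-u)^{-1}\ind\{|y-x|\leq10\varsigma_u\},&\sqrt n\leq u\leq n-L,\\
C(L/n+rn^{1/4}),&0<u<\sqrt n.
\end{cases}
\]
In the first range, (i) follows from Chebyshev's inequality and $\tau_{u,n}\leq\tau_{n-L,n}$. In the other
two it follows from~\eqref{eq:far} and~\eqref{eq:sup}. Using
$\varsigma_u\leq C(n-u)^{1/2}n^{-1/2}u^{-1/4}$, we find $\int b_0^2\md\mu\leq C(L^{3/2}n^{-3/4}+r^2n)$, as required.

\emph{Step 5: proof of} (ii).
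Let $u=sn$, and let $Y$ have density $\varphi=\varphi_{x_0}(s,\cdot)$. For fixed $\xi$, both parts of
Lemma~\ref{lem:gauss} together show that the convex functions
$z\mapsto n^{1/4}\Psi_{x+n^{-1/4}\xi}(x+n^{-1/4}z)$ converge pointwise to the differentiable function
$z\mapsto\E(z+Y-\xi)_+$. Since $rn^{1/4}\to0$, their difference quotients over $[0,rn^{1/4}]$ converge to
the derivative at zero, which is $\prob(Y>\xi)$. By~\eqref{eq:tail}, the unimodal densities
$\bar k_n(z)=n^{-1/4}k_u(x+n^{-1/4}z)$ converge weakly to $\varphi$.

Let $z>0$. Eventually the average of $\bar k_n$ over $[0,z/4]$ exceeds that over $[z/4,z/2]$, so that
$\bar k_n$ is non-increasing on $[z/2,\infty)$. Then $\bar k_n(z)$ lies between the averages over
$[z,z+\eps]$ and $[z-\eps,z]$, for each small $\eps$. Hence $\bar k_n(z)\to\varphi(z)$. The case $z<0$ is symmetric.
The argument applies to any sequence of perturbed configurations, so the convergence is uniform over these.
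\tqed

\begin{lemma}
\label{lem:boot}
Statement {\rm(R$_{1/4}$)} holds.
\end{lemma}

\paragraph{Proof.}
Assume~\eqref{eq:hyp}. By Lemmas~\ref{lem:conc} and~\ref{lem:kernel}(i),
$Z-\E Z\prec n^{3(\alpha+2\eta)/4}+rn^{5/8}$. By Lemma~\ref{lem:Gamma},
\begin{equation}
\label{eq:mean}
\E Z=n(F(x+r)-F(x))+O(rn^{1/2+\delta}).
\end{equation}
Hence $M_n(x+r)-M_n(x)\prec n^{3(\alpha+2\eta)/4}+rn^{5/8}$. This holds simultaneously for $x\in\cK$ and
$r\leq d_0$, because near $\cK$ the function $M_n$ oscillates by at most $C\Lambda$ over distance $1/n$.
For $r=d_0$ the second term dominates, as $\alpha+2\eta<1/2$. So the bound extends to larger $r$ by the
triangle inequality. Since $\eta$ can be arbitrarily small, (R$_\alpha$) implies (R$_{3\alpha/4}$) whenever
$1/4\leq\alpha\leq3/8$. Starting from $3/8$, we obtain the exponents $9/32$ and then $27/128<1/4$.
\tqed

\paragraph{Proof of Theorem~\ref{th:CLT}.}
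Apply Lemma~\ref{lem:kernel} with $\alpha=1/4$, $\eta=1/100$ and $r=n^{-2/5}$. Then $r\leq d_0$ and
\begin{equation}
\label{eq:b0}
\int b_0^2\md\mu=O(n^{0.405})=o(r^2n^{5/4}).
\end{equation}
Let $x_n$ be either $x$ or $x-r$, let $Z=G_n(x_n+r)-G_n(x_n)$, and put
$\psi_n(u,y)=rn^{1/4}\varphi_x(u/n,n^{1/4}(y-x_n))$. Change variables to $s=u/n$ and $z=n^{1/4}(y-x_n)$.
On the event of Lemma~\ref{lem:kernel}, the minimum of $DZ/(rn^{1/4})$ and $\chi+\varphi_x$ converges almost
everywhere to $\varphi_x$, and the excess over this minimum is at most $b_0/(rn^{1/4})$. Off that event,
$|DZ|\leq1$. Dominated convergence and~\eqref{eq:b0} give $\E\int(DZ-\psi_n)^2\md\mu=o(r^2n^{5/4})$.
By~\eqref{eq:mean}, $\E Z/r=nf(x)+O(n^{3/5})$. Therefore~\eqref{eq:poincare} yields
\begin{equation}
\label{eq:linear}
n^{-5/8}\big(Z/r-nf(x)\big)
=n^{-3/8}\int\varphi_x\big(u/n,n^{1/4}(y-x_n)\big)\,\widetilde N(\mathrm{d}u,\mathrm{d}y)+o_p(1).
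\end{equation}
In the coordinates $(s,z)$, the intensity of $N$ is $n^{3/4}f(x_n+n^{-1/4}z)$. If $\varphi_x$ is replaced by a
bounded function with compact support, then the cumulants of order three and higher of the leading term
tend to zero, and the integrals that belong to distinct points $x$ are eventually independent.
Approximating $\varphi_x$ in $L^2$ and using~\eqref{eq:sigma}, we see that~\eqref{eq:linear} converges in
distribution to $N(0,\sigma^2(x))$, jointly and with independent limits.

By concavity, $g_n(x)$ lies between the values of $Z/r$ for $x_n=x$ and for $x_n=x-r$. Both bounds have the
same joint limit, so $n^{-5/8}(g_n(x)-nf(x))$ has this limit too. Since $n^{3/5}=o(n^{5/8})$, the same
argument applies to the bounds in~\eqref{eq:depois}.
\tqed

\paragraph{Proof of Theorem~\ref{th:unif}.}
Keep $\alpha,\eta,r$ as in the previous proof. By Lemma~\ref{lem:kernel}(i) and~\eqref{eq:b0},
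inequality~\eqref{eq:conc} holds with $S=Cr^2n^{5/4}=Cn^{9/20}$. Together with~\eqref{eq:mean}, this shows that,
with probability $1-O(n^{-2})$,
\[
\big|r^{-1}(G_n(x+r)-G_n(x))-nf(x)\big|\leq Cn^{5/8}\sqrt{\log n}
\]
for all $x\in r\mathbb Z$ in a neighborhood of $\cK$. As $g_n$ is monotone and $nr=o(n^{5/8})$, the same bound
holds for $\sup_\cK|g_n-nf|$. Conclude with~\eqref{eq:depois} and the Borel-Cantelli lemma.
\tqed

\paragraph{Proof of Corollary~\ref{cor:smooth}.}
Let $p=n_-/n_+$. Running the recursion on a $p$-thinning of the points up to time $n_+$ produces a copy of
$\Gamma_{n_-}$. By Lemma~\ref{lem:rep} and Jensen's inequality, $\E\Gamma_{n_-}\geq p\,\E\Gamma_{n_+}$. Hence
$\E\Gamma_{n_+}-\E\Gamma_{n_-}=O(n^{1/10+\delta})$, by~\eqref{eq:half}. With~\eqref{eq:depois} and
Lemma~\ref{lem:Gamma}, it follows that
\[
\sup_\cK\big|\check F_n-F_n-n^{-1}\E\Gamma_n\big|\prec n^{-5/8}.
\]
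Integration by parts gives $\check f_{n,h}(x)-f_{n,h}(x)=h^{-1}\int K'(z)(\check F_n-F_n)(x-hz)\md z$.
Because $\int K'=0$, the Lipschitz bound of Lemma~\ref{lem:Gamma} shows that $n^{-1}\E\Gamma_n$ contributes
$O(n^{-1/2+\delta})$ to this expression. The remainder contributes $\prec h^{-1}n^{-5/8}$, and the
Borel-Cantelli lemma finishes the proof.
\tqed

\end{document}
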